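# The least number of objectives of a multiobjective location problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far the number of objectives of a multiobjective location problem can be reduced. If distances in $\mathbb R^d$ are measured by a polyhedral gauge whose unit ball has $F$ facets, then the $p$ distance functions can be replaced by $F$ explicit, in general nonconvex, objectives without changing the efficient solutions on any feasible set. This is optimal for every gauge: in the worst case exactly $\min\{p,F\}$ objectives are needed, where $F=\infty$ for nonpolyhedral gauges. For every norm, we show that reduction with a small relative error is equivalent to polyhedral approximation of the unit ball, up to a logarithmic loss in the accuracy and a factor $O(d\log(1/\varepsilon))$ in the size. For the Manhattan norm we obtain the exact exponential rate in $d$ for every error factor. Finally, for unconstrained Manhattan problems, a bounded number of weighted sums of the distances always suffices if and only if $d\le 3$.

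## 1. Introduction

In a single-facility multiobjective location problem, a new facility $x$ has to be placed close to all points of a finite set $A\subseteq\mathbb R^d$ of existing facilities. Each existing facility contributes one objective. With a gauge $\gamma$ and a feasible set $X\subseteq \mathbb R^d$, the problem reads

$$f_A(x):=\big(\gamma(x-a)\big)_{a\in A}\longrightarrow \operatorname*{v-min}_{x\in X}.\tag{$\mathcal P_A$}$$

The efficient solutions of the unconstrained problem have been described by Wendell, Hurter and Lowe [20], Durier and Michelot [11], and Chepoi and Nouioua [6], among others.

Since $p:=\operatorname{card}A$ is usually much larger than $d$, one wants to reduce the number of objectives. Alzorba, Günther, Popovici and Tammer [1, Theorem 11] characterized the facilities that can be deleted from the unconstrained problem in the Manhattan plane, and named polyhedral gauges as the next case to be treated. Deletion is effective for random data, but gives no worst-case guarantee. If $A=\{(1,1),\dots,(p,p)\}$, no proper subset of $A$ has the same efficient set.

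The aim of this paper is to find the least number of objectives when the given ones may be combined in an arbitrary way. We ask that the efficient set be preserved on every feasible set, so that the reduction also applies to forbidden regions and discrete candidate sites. Our main result (Theorem 7) is that the worst-case number of objectives is exactly

$$\min\{p,\ \text{number of facets of the unit ball}\}$$

for every gauge in every dimension. Four objectives therefore suffice in the Manhattan plane, whatever $p$ is, while for the Euclidean norm with $d\ge2$ not even one objective can be saved in the worst case.

This correspondence between objectives and facets is stable. For every norm, approximating the dominance relation is nearly the same problem as approximating the unit ball by a polytope (Theorem 10). For the Manhattan norm, the two numbers agree up to a factor polynomial in $d$ at every error factor (Theorem 11). Theorem 12 gives the optimal order of the number of objectives, in fixed dimension and with additive error, for general quasiconvex Lipschitz problems on a ball. Our new objectives are nonconvex in general, so we also study weighted sums. For unconstrained Manhattan problems, 4 weighted sums suffice in the plane and 36 in $\mathbb R^3$, whereas $p/12$ can be necessary in $\mathbb R^4$ (Theorem 14).

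Earlier work on objective reduction deals with deleting objectives (Gal and Leberling [13], Brockhoff and Zitzler [5]) and with linear transformations (Dempe, Eichfelder and Fliege [8], Löhne and Zillmann [17]). The set of points dominating a given site is an intersection of balls, which is a standard tool for spatial skylines (see Bhattacharya et al. [4]). For finitely many sites in the Manhattan plane, Son, Hwang and Ahn [19] gave a near-linear algorithm. We are not aware of earlier results on the optimal number of arbitrary objectives for $(\mathcal P_A)$. The sources of the techniques we borrow are indicated where they are used.

Section 2 contains the definitions. We construct the reduced problem in Section 3 and prove its optimality in Section 4. Approximate reductions are studied in Section 5 and weighted sums in Section 6. Section 7 concludes the paper.

## 2. Preliminaries

Let $B\subseteq\mathbb R^d$ be compact and convex with $0\in\operatorname{int}B$, and let $B^\circ$ be its polar. The gauge with unit ball $B$ is

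$$\gamma(z):=\max_{v\in B^\circ}\langle v,z\rangle .$$

It is a norm if $B=-B$. If $B$ is a polytope, $F(\gamma)$ denotes its number of facets, which is the number of vertices of $B^\circ$. Otherwise $F(\gamma):=\infty$. We write $f_a(x):=\gamma(x-a)$, and $|\cdot|$ is the Euclidean norm. Inequalities between vectors are componentwise.

Given a map $g:\mathbb R^d\to\mathbb R^m$, a point $x$ *dominates* $y$ if $g(x)\le g(y)$ and $g(x)\ne g(y)$. The set $\operatorname{Eff}(g,X)$ consists of the points of $X$ that are not dominated by any point of $X$.

**Definition 1.** *A map $g:\mathbb R^d\to\mathbb R^m$ is an exact reduction of $f_A$ if*

$$\operatorname{Eff}(g,X)=\operatorname{Eff}(f_A,X)\quad\text{for all } X\subseteq\mathbb R^d.$$

*For $\alpha\ge1$, it is an $\alpha$-reduction of $f_A$ if, for all $x,y\in\mathbb R^d$,*

$$f_A(x)\le f_A(y)\ \Longrightarrow\ g(x)\le g(y)\ \Longrightarrow\ f_A(x)\le\alpha f_A(y).$$

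No continuity or convexity of $g$ is required. Every $1$-reduction is exact. If $g$ is an $\alpha$-reduction and $X$ is finite, then each $y\in X$ admits some $x\in\operatorname{Eff}(g,X)$ with $f_A(x)\le\alpha f_A(y)$.

**Definition 2.** *We use the following three numbers, with $\min\emptyset:=\infty$.*

1°. *$M_\gamma(p)$ is the least $m\ge1$ such that $f_A$ has an exact reduction with $m$ components whenever $1\le \operatorname{card}A\le p$.*

2°. *$N_\gamma(\alpha)$ is the least $m\geq 1$ such that $f_A$ has an $\alpha$-reduction with $m$ components for every finite nonempty $A$.*

3°. *$\Phi_\gamma(\alpha)$ is the least cardinality of a finite set $W\subseteq B^\circ$ with*

$$\gamma(z)\le\alpha\max_{v\in W}\langle v,z\rangle\quad\text{for all }z\in\mathbb R^d.\tag{1}$$

Equivalently, $\Phi_\gamma(\alpha)$ is the least number of facets of a polytope $Q$ with $B\subseteq Q\subseteq\alpha B$. It is finite for $\alpha>1$.

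The next lemma is the classical argument of Dushnik and Miller [12] on the dimension of partial orders.

**Lemma 3.** *Let $g$ have $m$ components, and let $(x^c,y^c)$, $c\in C$, be finitely many pairs with $g(x^c)\not\le g(y^c)$. Then $C$ can be split into at most $m$ classes, none of which contains distinct $c,c'$ with*

$$g(x^c)\le g(y^{c'})\quad\text{and}\quad g(x^{c'})\le g(y^c).\tag{2}$$

*In particular, if (2) holds for all $c\neq c'$, then $m\ge\operatorname{card}C$.*

*Proof.* Assign to $c$ an index $l$ with $g_l(x^c)>g_l(y^c)$. If $c$ and $c'$ have the same index and satisfy (2), then

$$g_l(x^c)>g_l(y^c)\ge g_l(x^{c'})>g_l(y^{c'})\ge g_l(x^c),$$

which is impossible. □

## 3. Reducing the number of objectives

For $v\in B^\circ$ we introduce the objective

$$h_v(x):=\min_{a\in A}\big(f_a(x)+\langle v,a\rangle\big).\tag{3}$$

The inversion formula (4) below is an instance of the duality between rows and columns in tropical convexity [9].

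**Theorem 4.** *Let $\gamma$ be a gauge and let $A$ be finite and nonempty.*

1°. *If $W\subseteq B^\circ$ is finite and satisfies (1), then $(h_v)_{v\in W}$ is an $\alpha$-reduction of $f_A$. Hence $N_\gamma(\alpha)\le\Phi_\gamma(\alpha)$.*

2°. *If $\gamma$ is polyhedral and $V$ is the vertex set of $B^\circ$, then for all $x,y\in\mathbb R^d$ and $a\in A$,*

$$f_a(x)=\max_{v\in V}\big(h_v(x)-\langle v,a\rangle\big),\tag{4}$$

$$\max_{a\in A}\big(f_a(x)-f_a(y)\big)=\max_{v\in V}\big(h_v(x)-h_v(y)\big).\tag{5}$$

*In particular, $(h_v)_{v\in V}$ and $f_A$ have the same efficient solutions and the same weakly efficient solutions on every feasible set.*

*Proof.* Since $f_a(x)\ge\langle v,x-a\rangle$ for all $a\in A$, we have $h_v(x)\ge\langle v,x\rangle$. Together with (3), this gives

$$\langle v,x-a\rangle\le h_v(x)-\langle v,a\rangle\le f_a(x)\qquad(a\in A,\ v\in B^\circ).\tag{6}$$

1°. By (3), $f_A(x)\le f_A(y)$ implies $h_v(x)\le h_v(y)$. Conversely, let $h_v(x)\le h_v(y)$ for all $v\in W$. Then (6) yields $\langle v,x-a\rangle\le f_a(y)$ for all $v\in W$, and (1) gives $f_a(x)\le\alpha f_a(y)$.

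2°. Taking the maximum over $v\in V$ in (6) proves (4). Let $t\in\mathbb R$. If $f_a(x)\le f_a(y)+t$ for all $a$, then $h_v(x)\le h_v(y)+t$ for all $v$ by (3). The converse follows from (4). This proves (5), which shows that both maps induce the same non-strict and the same strict componentwise order. □

**Example 1.** For the Manhattan norm, $V=\{-1,1\}^d$. With the orthants $K_v:=\{z\mid v_kz_k\ge0\text{ for all }k\}$, we get

$$h_v(x)=\langle v,x\rangle+2\min\{\|x-z\|_1\mid z\in A+K_v\}.$$

Thus $h_v$ depends only on the $K_v$-minimal points of $A$. The deletion rule of [1] therefore remains sufficient in every dimension and under arbitrary constraints.

For a polyhedral gauge with $F:=F(\gamma)$, the reduction leads to the following method.

**Algorithm 1.**

Input: The set $A$ and a finite set $X$ of $n$ candidate sites.

Step 1. For each $w\in V$, store the points $(\langle w-w',a\rangle)_{w'\in V\setminus\{w\}}\in\mathbb R^{F-1}$, $a\in A$, in a range tree that supports minimum queries for the values $\langle v-w,a\rangle$, $v\in V$.

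Step 2. For all $x\in X$ and $v\in V$, compute

$$\min_{w\in V}\Big(\langle w,x\rangle+\min\big\{\langle v-w,a\rangle\ \big|\ a\in A,\ \langle w-w',a\rangle\le\langle w-w',x\rangle\text{ for all }w'\in V\big\}\Big).$$

Step 3. Find the minimal elements among the resulting $n$ vectors in $\mathbb R^F$.

Output: The corresponding points of $X$.

**Corollary 5.** *For a fixed polyhedral gauge in fixed dimension, Algorithm 1 computes $\operatorname{Eff}(f_A,X)$ with $O((n+p)\log^{F-1}(n+p))$ arithmetic operations and comparisons.*

*Proof.* The inequalities in Step 2 say that $\gamma(x-a)=\langle w,x-a\rangle$. So Step 2 computes $h_v(x)$, and Theorem 4 applies. Range trees in $\mathbb R^{F-1}$ are built in time $O(p\log^{F-1}p)$ and answer a query in time $O(\log^{F-1}p)$ (see [3]). Step 3 takes time $O(n\log n+n\log^{F-2}n)$ by [16]. □

## 4. Optimality of the reduction

Since a gauge need not be symmetric, we first need a substitute for pairs of opposite facets. We obtain it from an assignment problem.

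**Lemma 6.** *Let $v^1,\dots,v^n\in\mathbb R^d$, $n\ge2$, be distinct points, no three of them collinear. Then there are a permutation $\pi$, real numbers $r_i,s_j$ and points $a^1,\dots,a^n$ such that*

$$r_i-s_j+\langle v^j-v^i,a^k\rangle\le0\quad\text{for all }i,j,k,\tag{7}$$

*with equality if and only if $(i,j)=(k,\pi(k))$.*

*Proof.* Let $\pi$ maximize $\sum_i|v^{\pi(i)}-v^i|$. By linear programming duality, there are $r_i,s_j$ with

$$r_i+|v^j-v^i|\le s_j\quad\text{for all } i,j,$$

and with equality for $j=\pi(i)$. For $n=2$ we take $r_i=0$ and $s_j=|v^1-v^2|$. Call $(i,j)$ *tight* if equality holds. Two tight pairs $(i,j)$ and $(k,l)$ satisfy

$$|v^l-v^i|+|v^j-v^k|\le(s_l-r_i)+(s_j-r_k)=|v^j-v^i|+|v^l-v^k|.\tag{8}$$

No pair $(i,i)$ is tight. For $n=2$ this is clear. For $n\ge3$, suppose that $(i,i)$ is tight, and choose $k\ne i$ with $\pi(k)\ne i$. By (8), $v^i$ lies on the segment from $v^k$ to $v^{\pi(k)}$, although it differs from both ends. This contradicts the assumption.

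Hence $\pi$ has no fixed point, and we can define

$$a^k:=\frac{v^{\pi(k)}-v^k}{|v^{\pi(k)}-v^k|}.$$

The Cauchy–Schwarz inequality gives (7). Equality holds if and only if $(i,j)$ is tight and $v^j-v^i$ is a positive multiple of $a^k$. This is the case for $(i,j)=(k,\pi(k))$.

Conversely, assume equality and put $l:=\pi(k)$. The vector

$$(v^l-v^i)+(v^j-v^k)=(v^j-v^i)+(v^l-v^k)$$

is a positive multiple of $a^k$, and its length is the right-hand side of (8). So the triangle inequality for $v^l-v^i$ and $v^j-v^k$ is an equality, and both vectors are multiples of $a^k$. Thus $v^i,v^j,v^k,v^l$ lie on one line, which forces $\{i,j\}=\{k,l\}$. Since $v^j-v^i$ and $v^l-v^k$ have the same direction, $(i,j)=(k,l)$. □

We can now prove the main result.

**Theorem 7.** *For every gauge $\gamma$ on $\mathbb R^d$ and every $p\ge1$,*

$$M_\gamma(p)=\min\{p,F(\gamma)\}.$$

*The lower bound holds even if the efficient sets have to be preserved only on feasible sets with two elements.*

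*Proof.* The upper bound follows from Theorem 4 and from the trivial reduction $g=f_A$. For the lower bound, let $n:=\min\{p,F(\gamma)\}$. We may assume $n\ge2$.

The set $B^\circ$ has at least $n$ exposed points. For a polytope these are the vertices, and otherwise there are infinitely many by Straszewicz's theorem [18, Theorem 18.6]. Choose exposed points $v^1,\dots,v^n$. No three of them are collinear. Let $z^i$ expose $v^i$, with $\gamma(z^i)=1$. Then $\gamma$ is differentiable at $z^i$ with gradient $v^i$. By homogeneity, for fixed $a$,

$$\gamma(tz^i-a)=t-\langle v^i,a\rangle+o(1)\qquad(t\to\infty).$$

Apply Lemma 6 and put $A:=\{a^1,\dots,a^n\}$. For $\eta>0$ and large $R$, define

$$x^i:=(R+r_i)z^i,\qquad y^j:=(R+s_{\pi(j)}-\eta)z^{\pi(j)}.$$

As $R\to\infty$,

$$f_{a^k}(x^i)-f_{a^k}(y^j)\ \longrightarrow\ r_i-s_{\pi(j)}+\langle v^{\pi(j)}-v^i,a^k\rangle+\eta .$$

The limit equals $\eta$ if $i=j=k$. For small $\eta$, it is negative in all other cases. Fix such an $\eta$ and a sufficiently large $R$. Then $x^i$ dominates $y^j$ with respect to $f_A$ if and only if $i\ne j$.

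Let $g:\mathbb R^d\to\mathbb R^m$ have the same efficient sets as $f_A$ on all two-element sets. Then $g$ has the same dominance relation, so $g(x^i)\le g(y^j)$ for $i\ne j$.

Suppose that $g(x^i)\le g(y^i)$ for some $i$. Since $x^i$ does not dominate $y^i$, we have $g(x^i)=g(y^i)$. For $j\ne i$, the point $x^j$ dominates $y^i$ and hence $x^i$, and $x^i$ dominates $y^j$. So $x^j$ dominates $y^j$, a contradiction. Lemma 3 now gives $m\ge n$. □

## 5. Approximate reductions

By Theorem 7, nonpolyhedral gauges admit no exact reduction of bounded size. In this section we show that, for norms, the approximate reduction of Theorem 4 is close to optimal.

### 5.1. Arbitrary norms

Let $\gamma=\|\cdot\|$ be a norm and let $0<\varepsilon<1$. We consider unit vectors whose midpoints lie deep inside $B$. Such configurations are related to the hiding sets of Kaibel and Weltge [14].

**Lemma 8.** *Let $N:=N_\gamma(1+\varepsilon)$. Among any $N+1$ unit vectors there are two, $z$ and $z'$, with $\|z+z'\|>2-2\varepsilon$.*

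*Proof.* Suppose that unit vectors $z^1,\dots,z^n$ satisfy $\|z^i+z^j\|\le2-2\varepsilon$ for $i\ne j$. Put

$$a^i:=-z^i,\qquad x^i:=z^i,\qquad y^i:=-(3-2\varepsilon)z^i,\tag{9}$$

and $A:=\{a^1,\dots,a^n\}$. Then

$$f_{a^i}(x^i)=2,\qquad f_{a^i}(y^i)=2-2\varepsilon .$$

For $k\ne i$ we have $f_{a^k}(x^i)\le2-2\varepsilon$ and

$$f_{a^k}(y^i)=\|(4-2\varepsilon)z^i-(z^i+z^k)\|\ge2 .$$

Hence $f_A(x^i)\le f_A(y^j)$ for $i\ne j$. On the other hand, $f_{a^i}(x^i)>(1+\varepsilon)f_{a^i}(y^i)$. By Lemma 3, every $(1+\varepsilon)$-reduction has at least $n$ components. Thus $n\le N$. □

Lemma 8 concerns pairs only, whereas a facet has to serve many directions at once. We close this gap by taking midpoints repeatedly.

**Lemma 9.** *Let $N:=N_\gamma(1+\varepsilon)$ and $q:=2^k$, where $k\varepsilon<1$. Every list of $2Nq$ unit vectors, possibly with repetitions, contains $q$ entries whose mean has norm at least $1-k\varepsilon$.*

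*Proof.* Consider $N+1$ vectors with norms in $[1-\delta,1]$, where $\delta<1$. By Lemma 8, two of them, $y$ and $y'$, have normalizations $z,z'$ with $\|z+z'\|>2-2\varepsilon$. Choose $v\in B^\circ$ with $\langle v,z+z'\rangle=\|z+z'\|$. The numbers $1-\langle v,z\rangle$ and $1-\langle v,z'\rangle$ are nonnegative, and their sum is below $2\varepsilon$. Therefore

$$\|y+y'\|\ge\langle v,y+y'\rangle\ge\|y\|+\|y'\|-2\varepsilon ,$$

so the midpoint of $y$ and $y'$ has norm at least $1-\delta-\varepsilon$.

We now proceed in rounds. In each round we remove such pairs from the current list until at most $N$ entries remain. The midpoints of the removed pairs form the next list. After $j$ rounds, every entry is the mean of $2^j$ original entries and has norm at least $1-j\varepsilon$.

The list lengths satisfy $n_{j+1}+N\ge(n_j+N)/2$. Hence $n_k\ge(2Nq+N)/q-N>0$. □

**Theorem 10.** *Let $\gamma$ be a norm on $\mathbb R^d$, let $0<\varepsilon<1$, and put*

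$$L:=\lceil d\log_2(3/\varepsilon)\rceil,\qquad \varepsilon':=(4\log_2L+14)\,\varepsilon .$$

*If $\varepsilon'\le1$, then*

$$\frac{\Phi_\gamma(1+\varepsilon')}{16L}\ \le\ N_\gamma(1+\varepsilon)\ \le\ \Phi_\gamma(1+\varepsilon).$$

*Proof.* The upper bound is Theorem 4. For the lower bound, put $N:=N_\gamma(1+\varepsilon)$ and choose $q=2^k$ with $2L<q\le4L$. Then $(2k+3)\varepsilon\le\varepsilon'/2$.

Let $Z$ be an $\varepsilon$-net of the unit sphere of $\gamma$, and let $U$ be an $\varepsilon$-net of the unit sphere of the dual norm. By the usual volume estimate, we may assume that each has at most $(3/\varepsilon)^d\le2^L$ elements. For $v\in U$, define the cap

$$C_v:=\{z\in Z\mid\langle v,z\rangle\ge1-2(k+1)\varepsilon\}.$$

*Claim 1: Every list of $2Nq$ points of $Z$ has at least $q/2$ entries in one cap.*

By Lemma 9, some $q$ entries have a mean $\bar z$ with $\|\bar z\|\ge1-k\varepsilon$. Some $v\in U$ satisfies $\langle v,\bar z\rangle\ge1-(k+1)\varepsilon$. On these $q$ entries, the nonnegative numbers $1-\langle v,z\rangle$ have mean at most $(k+1)\varepsilon$. So at least half of them are at most $2(k+1)\varepsilon$.

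*Claim 2: For every nonempty $Y\subseteq Z$, some cap contains at least the fraction $1/(22N)$ of $Y$.*

Suppose not, and draw $2Nq$ points from $Y$ independently and uniformly. A fixed cap contains at least $q/2$ of the draws with probability at most

$$\binom{2Nq}{q/2}(22N)^{-q/2}\le\Big(\frac{4e}{22}\Big)^{q/2}<2^{-L}.$$

There are at most $2^L$ caps, so some outcome contradicts Claim 1.

Now apply Claim 2 repeatedly to the points of $Z$ that are not yet covered. After $16NL$ steps, at most $2^Le^{-16L/22}<1$ points remain. Let $W\subseteq U$ index the chosen caps. Since $Z$ is an $\varepsilon$-net, every unit vector $z$ satisfies

$$\max_{v\in W}\langle v,z\rangle\ge1-(2k+3)\varepsilon\ge1-\frac{\varepsilon'}2\ge\frac1{1+\varepsilon'} .$$

Thus $\Phi_\gamma(1+\varepsilon')\le16NL$. □

**Remark 1.** The constants in Theorem 10 depend neither on the norm nor on the dimension. For fixed $d$, the loss is a factor $O(\log(1/\varepsilon))$ in the size and a factor $O(\log\log(1/\varepsilon))$ in the accuracy.

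### 5.2. The Manhattan norm

For the Manhattan norm no loss in the accuracy is needed, and the error factor may be large. Let $H$ denote the binary entropy function. We use Kleitman's theorem [15]: if $2\rho<n$, then a subset of $\{0,1\}^n$ of Hamming diameter at most $2\rho$ has at most $\sum_{i\le\rho}\binom ni$ elements.

**Theorem 11.** *Let $\gamma=\|\cdot\|_1$ on $\mathbb R^d$, $d\ge2$. For $\alpha\ge1$ and $\theta:=\frac12-\frac1{2\alpha}$,*

$$\tfrac14\,2^{d(1-H(\theta))}\ \le\ N_\gamma(\alpha)\ \le\ \Phi_\gamma(\alpha)\ \le\ 5d^5\,2^{d(1-H(\theta))}.$$

*Proof.* We begin with the lower bound. Put $n:=d-1$ and $A:=\{0,1\}^n\times\{0\}$. Let $s$ be the largest integer smaller than $n/\alpha$. For $c\in\{0,1\}^n$ with complement $\bar c$, define

$$x^c:=(c,0),\qquad y^c:=(\bar c,s).$$

The facility $a=(\bar c,0)$ satisfies $f_a(x^c)=n>\alpha s=\alpha f_a(y^c)$.

If $\|c-c'\|_1\ge n-s$, then $\|c-\bar c'\|_1\le s$. The triangle inequality then gives $f_A(x^c)\le f_A(y^{c'})$, and likewise with $c$ and $c'$ interchanged. By Lemma 3, an $\alpha$-reduction with $m$ components splits $\{0,1\}^n$ into at most $m$ classes of diameter at most $n-s-1\le2\theta n$.

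Split each class according to the parity of the coordinate sum. Distances within a part are even, so its diameter is at most $2\lfloor\theta n\rfloor<n$. By Kleitman's theorem, a part has at most $\sum_{i\le\theta n}\binom ni\le2^{nH(\theta)}$ elements. Hence

$$m\ge\tfrac12\,2^{n(1-H(\theta))}\ge\tfrac14\,2^{d(1-H(\theta))}.$$

It remains to bound $\Phi_\gamma(\alpha)$. Put $r:=\lfloor\theta d\rfloor$ and fix $z\in\mathbb R^d$. Reversing a sign vector of $z$ on an $r$-element set $S$ gives $v\in\{-1,1\}^d$ with

$$\langle v,z\rangle=\|z\|_1-2\sum_{k\in S}|z_k|.$$

The mean of this value over the $d$ cyclic shifts of $S$ is $(1-2r/d)\|z\|_1\ge\|z\|_1/\alpha$. So the set

$$G_z:=\{v\in\{-1,1\}^d\mid\langle v,z\rangle\ge\|z\|_1/\alpha\}$$

has at least $\binom dr/d$ elements. We have $\binom dr\ge2^{dH(r/d)}/(d+1)$. By concavity, $H(\theta)\le H(r/d)+H(1/d)$, and $dH(1/d)\le\log_2(ed)$. Thus $G_z$ contains at least the fraction

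$$\beta:=\frac{2^{-d(1-H(\theta))}}{e\,d^2(d+1)}$$

of all sign vectors.

Halfspaces cut out at most $2^{d^2}$ different subsets of $\{-1,1\}^d$ (see [7]). Choose an integer $t$ with $d^2\ln2/\beta<t\le d^2/\beta$. Since $2^{d^2}e^{-\beta t}<1$, a sample of $t$ random sign vectors meets every $G_z$ with positive probability. Such a sample satisfies (1), and $t\le5d^5\,2^{d(1-H(\theta))}$. □

**Remark 2.** The number $1-H(\theta)$ lies between two constant multiples of $\alpha^{-2}$. Hence polynomially many objectives in $d$ suffice exactly when $\alpha=\Omega(\sqrt{d/\log d})$.

### 5.3. Quasiconvex objectives

With an additive error, a bound independent of $p$ holds well beyond location problems. The proof adapts Dudley's approximation of convex bodies [10].

**Theorem 12.** *Let $\Omega$ be the Euclidean unit ball of $\mathbb R^d$, $d\ge2$, and let $0<\varepsilon\le1/4$. Let $f_1,\dots,f_p$ be quasiconvex and $1$-Lipschitz on $\Omega$. Then there is a map $g$ with $O_d(\varepsilon^{-(d-1)/2})$ components such that, for all $x,y\in\Omega$,*

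$$f(x)\le f(y)\ \Longrightarrow\ g(x)\le g(y)\ \Longrightarrow\ f_i(x)\le f_i(y)+\varepsilon\ \text{ for all }i.$$

*This order cannot be improved, even for Euclidean location problems.*

*Proof.* The set $D(y):=\{x\in\Omega\mid f(x)\le f(y)\}$ is compact and convex, and it contains $y$. Define

$$g_c(y):=-\operatorname{dist}(c,D(y)),$$

where $c$ runs through a $\sqrt\varepsilon$-net of size $O_d(\varepsilon^{-(d-1)/2})$ of the sphere of radius 2. If $f(x)\le f(y)$, then $D(x)\subseteq D(y)$, so $g(x)\le g(y)$.

Suppose that $f_i(x)>f_i(y)+\varepsilon$ for some $i$. Then $\operatorname{dist}(x,D(y))>\varepsilon$. So there is a unit vector $u$ with $\langle u,x-z\rangle>\varepsilon$ for all $z\in D(y)$. The ray $x+\mathbb R_+u$ meets the sphere at distance at least 1 from $x$. Take a net point $c$ within $\sqrt\varepsilon$ of the intersection point. Then $t:=\langle u,c-x\rangle\ge1/2$, and

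$$\operatorname{dist}(c,D(x))\le|c-x|\le\sqrt{t^2+\varepsilon}\le t+\varepsilon<\operatorname{dist}(c,D(y)).$$

Hence $g_c(x)>g_c(y)$.

For the lower bound, take $\Omega_d(\varepsilon^{-(d-1)/2})$ unit vectors with mutual distances at least $4\sqrt\varepsilon$. They satisfy $|z^i+z^j|\le2-4\varepsilon$ for $i\neq j$. Use configuration (9) with $2\varepsilon$ in place of $\varepsilon$, scaled by $1/3$. All its points lie in the unit ball, and $f_{a^i}(x^i)-f_{a^i}(y^i)=4\varepsilon/3$. Lemma 3 applies as in Lemma 8. □

## 6. Reduction by weighted sums

In this section $\gamma$ is the Manhattan norm and $X=\mathbb R^d$. A *Weber objective* is a function $\sum_{a\in A}\lambda_af_a$ with nonnegative weights that are not all zero. We ask how many of these convex functions are needed to reproduce $\operatorname{Eff}(f_A,\mathbb R^d)$.

The next lemma is in the spirit of the box covering theorem of Bárány and Lehel [2].

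**Lemma 13.** *Every finite nonempty $A\subseteq\mathbb R^3$ has a subset $T$ of at most three points with the following property. Suppose that $x\in\mathbb R^3$ and that, for each pair $k\neq l$, some $a\in A$ satisfies $a_k\le x_k$ and $a_l\le x_l$. Then some $b\in T$ satisfies $b_k\le x_k$ for at least two indices $k$.*

*Proof.* Number the points so that $a^1_1\le\dots\le a^p_1$, and put $\mu_k(i):=\min_{j\le i}a^j_k$ for $k=2,3$. Let $i$ be the largest index for which some $c\in A$ satisfies $c_2\le\mu_2(i)$ and $c_3\le\mu_3(i)$. The index 1 has this property.

If $i=p$, put $T:=\{c\}$. Otherwise choose $b^2,b^3\in\{a^1,\dots,a^{i+1}\}$ with $b^k_k=\mu_k(i+1)$, and put $T:=\{c,b^2,b^3\}$.

Case 1: $i=p$ or $x_1<a_1^{i+1}$. The assumption for the pair $\{1,k\}$ gives $x_k\ge\mu_k(i)\ge c_k$ for $k=2,3$.

Case 2: $i<p$ and $x_1\ge a_1^{i+1}$. The assumption for the pair $\{2,3\}$ and the maximality of $i$ give $x_k>\mu_k(i+1)$ for some $k\in\{2,3\}$. Then $b^k_1\le x_1$ and $b^k_k\le x_k$. □

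**Theorem 14.** *For the Manhattan norm, the following assertions hold.*

1°. *For every finite nonempty $A\subseteq\mathbb R^2$, there are four Weber objectives with efficient set $\operatorname{Eff}(f_A,\mathbb R^2)$. Three do not always suffice.*

2°. *For every finite nonempty $A\subseteq\mathbb R^3$, there are at most 36 Weber objectives with efficient set $\operatorname{Eff}(f_A,\mathbb R^3)$.*

3°. *For every $d\ge4$ and $n\ge1$, there is a set $A\subseteq\mathbb R^d$ of $p=3n$ points for which at least $p/12$ Weber objectives are needed.*

*Proof.* We prove the upper bounds in 1° and 2° together. For each coordinate $k$ and each sign $\sigma$, order $A$ by increasing $\sigma a_k$, and give the $j$-th point the weight $4^{-j}$. This defines $2d$ Weber objectives $g_{k,\sigma}$.

For $d=3$ we add at most 30 single distances $f_b$. We take one point $b$ with least and one with greatest value in each coordinate. We also take the points of the eight sets obtained by applying Lemma 13 after each of the eight coordinate reflections.

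Let $g$ be the resulting map. All weights are nonnegative, and those of $g_{1,+}$ are positive. So $f_A$-dominance implies $g$-dominance, which gives $\operatorname{Eff}(g,\mathbb R^d)\subseteq\operatorname{Eff}(f_A,\mathbb R^d)$.

Conversely, let $x\in\operatorname{Eff}(f_A,\mathbb R^d)$, and suppose that $g(x+u)\le g(x)$ with $u\neq0$. By convexity, the directional derivative satisfies $g'(x;u)\le0$. After reflecting and permuting coordinates, we may assume $u_1\ge u_2\ge u_3\ge0$. For $d=2$ we append a third coordinate equal to zero, which keeps $x$ efficient.

Define $s_k(a):=1$ if $a_k\le x_k$, and $s_k(a):=-1$ otherwise. For $w\ge0$ and small $t>0$,

$$f_a(x+tw)=f_a(x)+t\langle s(a),w\rangle .$$

Taking $w=e_k$ and $w=e_k+e_l$, the efficiency of $x$ gives two facts:

(a) For each $k$, some facility has $s_k=1$.

(b) If some facility has $s_k=s_l=-1$, then some facility has $s_k=s_l=1$.

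Case 1: $u_1\ge u_2+u_3$. This always holds for $d=2$. Facilities with $s_1=1$ have nonnegative derivative in direction $u$. Suppose that the least derivative is $-\delta<0$, attained at $b$. Then $s_1(b)=-1$, and there is a facility $a$ with $s_1(a)=1$ and derivative at least $\delta/3$:

- If $s_2(b)=-1$, then (b) for $\{1,2\}$ gives a derivative of at least $u_1\ge\delta/3$.
- If $s(b)=(-1,1,-1)$, then (b) for $\{1,3\}$ gives a derivative of at least $u_1-u_2+u_3=\delta$.
- If $s(b)=(-1,1,1)$, then (a) gives a derivative of at least $u_1-u_2-u_3=\delta$.

In the order defining $g_{1,+}$, all facilities with negative derivative come after $a$. Their total weight is less than one third of the weight of $a$. So $g'_{1,+}(x;u)>0$, a contradiction.

Hence no $f_a'(x;u)$ is negative. Since $g'_{1,+}(x;u)\le0$, all of them vanish. Thus $g'(x;u)=0$, and convexity gives $g(x+u)=g(x)$.

Case 2: $u_1<u_2+u_3$. Now every facility with at least two positive signs has positive derivative. We show that one of the added points $b$ has two positive signs, so that this case cannot occur.

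If every pair $\{k,l\}$ has a facility with $s_k=s_l=1$, this follows from Lemma 13. Otherwise, by (b), there is a pair $\{k,l\}$ on which every facility has exactly one positive sign. By (a), a facility with the least value in the remaining coordinate has a second positive sign.

In all, $x+u$ does not dominate $x$ with respect to $g$. This proves the upper bounds.

For the lower bounds, we normalize the weights of each Weber objective to have sum 1. In 1°, take $A=\{\pm e_1,\pm e_2\}$. For $a\in A$, the point $a/2$ is efficient, because it is the only point at distance at most $1/2$ from $a$ and at most $3/2$ from $-a$. At $a/2$, a Weber objective has derivative $2\lambda_a-1$ in direction $-a$, and it is affine on a short step in that direction.

So either some objective has $\lambda_a>1/2$, or all have $\lambda_a=1/2$. If the second alternative held for one facility, it would hold for all four, which is impossible. Therefore four different objectives are needed.

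In 3°, it suffices to take $d=4$ and append zeros. Let $A$ consist of the points

$$(-i,0,i,i),\qquad(-i,i,0,i),\qquad(-i,i,i,0)\qquad(i=1,\dots,n).$$

The point $x^i:=(-i,i,i,i)$ is the coordinatewise median of the $i$-th triple. It is therefore the unique minimizer of the sum of the distances to that triple, and so it is efficient.

At $x^i$, consider the direction $u:=-(2,1,1,1)$. The distance to a point of the $j$-th triple has derivative

$$\begin{cases}2-1-1-1=-1&\text{for }j<i,\\ 2+1+1-1=3&\text{for }j=i,\\ -2+1+1-1=-1&\text{for }j>i.\end{cases}$$

A Weber objective with total weight $\Lambda_i$ on the $i$-th triple thus has derivative $4\Lambda_i-1$. For $x^i$ to remain efficient, some objective must have $\Lambda_i\ge1/4$. One objective can satisfy this for at most four indices $i$, so at least $n/4=p/12$ objectives are needed. □

## 7. Concluding remarks

We have shown that, once $p$ is large, the number of objectives needed for a multiobjective location problem is governed by the unit ball alone. Compared with the deletion of facilities, the reduction (3) has the following features:

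- It applies to all polyhedral gauges, in every dimension and on every feasible set.
- Its size does not depend on the number of facilities and is optimal in the worst case.
- The original distances can be recovered from the new objectives by (4).
- For arbitrary norms and small errors, it remains optimal up to the losses stated in Theorem 10.

The new objectives are in general nonconvex, and their evaluation still uses the set $A$. By Theorem 14, for the Manhattan norm they cannot be replaced by a bounded number of weighted sums when $d\ge4$. We do not know whether the losses in Theorem 10 are necessary, and we have not tried to optimize the constant 36.
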